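# A Short Proof of the Characterization and Bounds for the Instrumental Variable Model

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the theorem of Richardson and Robins (2014, 2024) that characterizes the Instrumental Variable (IV) model with binary treatment, binary response and a $K$-level instrument. The proof reduces the theorem to a fact about $2\times2$ tables, which is established by adjusting the independence table once. The same fact also yields their sharp bounds on the average causal effect (ACE). No outside result is needed.

## 1 The Four IV Models

Let $X,Y\in\{0,1\}$ be the treatment and the response, and let $Z\in\{1,\ldots,K\}$ be the instrument, with $P(Z=z)>0$ for every $z$. Exclusion is assumed at the individual level, so the potential responses may be written $Y(x_0)$ and $Y(x_1)$. By consistency, $Y=Y(x_i)$ when $X=i$. In models that include potential treatments $X(z)$, we also have $X=X(z)$ when $Z=z$.

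The four models are defined by the following assumptions:

- **(i)** $Z\perp\!\!\!\perp \big(Y(x_0),Y(x_1),X(1),\ldots,X(K)\big)$;
- **(ii)** $Z\perp\!\!\!\perp \big(Y(x_0),Y(x_1)\big)$;
- **(iii)** $Z\perp\!\!\!\perp \big(X(z),Y(x_i)\big)$ for each $z$ and each $i$;
- **(iv)** some variable $U$ satisfies $U\perp\!\!\!\perp Z$ and, for each $i$, $Y(x_i)\perp\!\!\!\perp (X,Z)\mid U$.

Assumption (i) implies the other three. It contains (ii) and (iii), and (ii) gives (iv) with $U=(Y(x_0),Y(x_1))$. The state space of $U$ in (iv) is unrestricted. For the interpretation of these models see Richardson and Robins (2024), and for model (ii) see also Kitagawa (2021).

Throughout we write
$$
q_{ab}\equiv P\big(Y(x_0)=a,\,Y(x_1)=b\big),\qquad p_z(i,y)\equiv P(X=i,\,Y=y\mid Z=z).
$$
We view $q$ as a $2\times 2$ table. A subscript $+$ denotes summation over that index, so $q_{a+}=P(Y(x_0)=a)$ and $q_{+b}=P(Y(x_1)=b)$.

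## 2 Characterization of the Four Models

**Theorem 1** (Richardson and Robins). *Fix any one of the assumptions (i)–(iv). Distributions $P(Y(x_0),Y(x_1))$ and $P(X,Y\mid Z)$ arise from a common joint distribution satisfying that assumption if and only if*
$$
P(Y(x_i)=y)\le P(X=i,Y=y\mid Z=z)+P(X=1-i\mid Z=z),\tag{1}
$$
$$
P(Y(x_0)=a,Y(x_1)=b)\le P(X=0,Y=a\mid Z=z)+P(X=1,Y=b\mid Z=z),\tag{2}
$$
*for all $i,y,a,b\in\{0,1\}$ and all $z$.*

The right side of (1) equals $1-p_z(i,1-y)$. After taking complements in (1), the two families of inequalities therefore read
$$
p_z(0,a)\le q_{a+},\qquad p_z(1,b)\le q_{+b},\tag{3}
$$
$$
q_{ab}\le p_z(0,a)+p_z(1,b).\tag{4}
$$

We use one lemma for each direction of the theorem.

**Lemma 1.** *Under any of (i)–(iv), for each $z$ there are random variables $W_0,W_1\ge0$ with $W_0+W_1=1$ such that*
$$
p_z(i,y)=E\big[W_i\,\mathbf 1\{Y(x_i)=y\}\big]\qquad\text{for all } i,y.
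$$

*Proof:* It is enough to treat (iii) and (iv). Under (iii), take $W_i=\mathbf 1\{X(z)=i\}$ and apply consistency and independence.

Under (iv), take $W_i=P(X=i\mid U,Z=z)$, regarded as a function of $U$, and put $H=P(Y(x_i)=y\mid U)$. Then
$$
p_z(i,y)=E[W_iH\mid Z=z]=E[W_iH]=E\big[W_i\,\mathbf 1\{Y(x_i)=y\}\big].
$$
The first equality uses consistency and $Y(x_i)\perp\!\!\!\perp(X,Z)\mid U$. The second uses $U\perp\!\!\!\perp Z$, and the third is iterated expectation. $\square$

**Lemma 2.** *Let $m$ be a non-negative $2\times2$ table, and let $r_0,r_1,c_0,c_1\ge0$ satisfy $r_0+r_1=c_0+c_1$. Suppose that for all $a,b\in\{0,1\}$,*
$$
\text{(R)}\ \ r_a\le m_{a+},\qquad \text{(C)}\ \ c_b\le m_{+b},\qquad \text{(E)}\ \ c_b-r_{1-a}\le m_{ab}.
$$
*Then some table $f$ with row sums $r_a$ and column sums $c_b$ satisfies $0\le f\le m$ entrywise.*

*Proof:* Start with the independence table $r_ac_b/(r_0+r_1)$, or the zero table if $r_0+r_1=0$. If no entry exceeds its cap $m_{ab}$, we are done.

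Otherwise, relabel the rows and columns so that the **largest** excess, $\delta>0$, is in cell $(0,0)$. Subtract $\delta$ from both diagonal entries and add it to both off-diagonal entries. The margins do not change, so the result is
$$
f=\begin{pmatrix} m_{00} & r_0-m_{00}\\[2pt] c_0-m_{00} & \;m_{00}-(c_0-r_1)\end{pmatrix}.
$$
The diagonal entries are within their caps by the choice of $\delta$, and they are non-negative by $m_{00}\ge 0$ and (E). The off-diagonal entries are non-negative because they increased, and they are within their caps by (R) and (C). $\square$

*Proof:* (Theorem 1)

Let $\mathcal S_1,\ldots,\mathcal S_4$ be the sets of pairs $(q,p)$ that arise under (i), …, (iv), and let $\mathcal T$ be the set of pairs of distributions satisfying (3) and (4). Since (i) implies the other assumptions, $\mathcal S_1\subseteq\mathcal S_k$ for every $k$. Two inclusions remain.

### Proof that $\mathcal S_k\subseteq\mathcal T$

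Fix $z$ and apply Lemma 1. Since $W_i\le1$, we have (3). To obtain (4), take expectations in
$$
\mathbf 1\{Y(x_0)=a,\,Y(x_1)=b\}\le W_0\,\mathbf 1\{Y(x_0)=a\}+W_1\,\mathbf 1\{Y(x_1)=b\}.
$$

### Proof that $\mathcal T\subseteq\mathcal S_1$

Let $(q,p)\in\mathcal T$. For each $z$ we must decide how much of each mass $q_{ab}$ goes untreated. To do so, apply Lemma 2 with
$$
m=q,\qquad r_a=p_z(0,a),\qquad c_b=q_{+b}-p_z(1,b).
$$
Both margins have total $p_z(0,0)+p_z(0,1)$. The inequalities (3) give (R) and $c_b\ge0$, and (C) is immediate. Condition (E) is (4) for the cell $(1-a,b)$. We obtain a table $f^z$ with
$$
0\le f^z\le q,\qquad f^z_{a+}=p_z(0,a),\qquad (q-f^z)_{+b}=p_z(1,b).\tag{5}
$$

Now draw $(Y(x_0),Y(x_1))$ from $q$. Given the value $(a,b)$, draw $X(1),\ldots,X(K)$ independently, setting $X(z)=0$ with probability $f^z_{ab}/q_{ab}$; cells with $q_{ab}=0$ are never drawn. Draw $Z$ independently of all these variables, from any positive distribution, and define $X$ and $Y$ by consistency. Then (i) holds, and
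$$
P(X=0,Y=a\mid Z=z)=f^z_{a+},\qquad P(X=1,Y=b\mid Z=z)=(q-f^z)_{+b}.
$$
By (5), the observed distribution is $p$. $\square$

### 2.1 Relation to earlier proofs

The plan of proving sufficiency only for (i), one level of $Z$ at a time, is that of Richardson and Robins (2024). So is the device of making the $X(z)$ conditionally independent. Lemma 1 merges their separate arguments for necessity.

The main simplification is in the construction of $f^z$. Richardson and Robins express eight probabilities in terms of one unknown, derive four lower and four upper bounds on it, and verify the sixteen comparisons in an appendix. Lemma 2 works in the same one-parameter family, but it starts from a non-negative table and corrects only the worst excess. This produces a solution directly, with no comparisons to enumerate.

The other known route is through a general coupling theorem. Beresteanu, Molchanov and Molinari (2012) use Artstein's theorem. Song, Guo, Chan and Richardson (2024) use the finite form of Strassen's theorem, an option also noted by Richardson and Robins. On that route the existence of $f^z$ comes from a result equivalent to Hall's marriage theorem, which needs its own proof, for example by induction or network flows (Koperberg, 2022). Here that result is replaced by one explicit step of arithmetic. The coupling approach does cover non-binary $X$ and $Y$, which Lemma 2 does not.

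The statement of Lemma 2 is not new. It is the $2\times2$ case of the classical criterion for a table with prescribed margins and bounded entries (Gale, 1957; Kellerer, 1961). The margin-preserving move is also standard (see, e.g., Diaconis and Sturmfels, 1998). The contribution of this note is the observation that one such move suffices, and that it proves both Theorem 1 and the bounds below.

## 3 Bounds on the Marginal Distributions and the ACE

Let $\pi_i\equiv P(Y(x_i)=1)$, so that $ACE(X\to Y)=\pi_1-\pi_0$. Define
$$
\begin{aligned}
g(i,j)\equiv\min\Big\{&\min_z\big[p_z(i,j)+P(X=1-i\mid Z=z)\big],\\
&\min_{z\ne\tilde z}\big[p_z(i,j)+p_z(1-i,0)+p_{\tilde z}(i,j)+p_{\tilde z}(1-i,1)\big]\Big\},
\end{aligned}\tag{6}
$$
where an empty minimum is $+\infty$.

**Theorem 2** (Richardson and Robins). *Fix any one of (i)–(iv), and an observed distribution $p$ compatible with it. A pair of marginal distributions for $Y(x_0)$ and $Y(x_1)$ is attainable if and only if $P(Y(x_i)=j)\le g(i,j)$ for all $i,j$. Hence $\pi_0$ and $\pi_1$ are variation independent, and*
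$$
1-g(1,0)-g(0,1)\;\le\; ACE(X\to Y)\;\le\; g(0,0)+g(1,1)-1,\tag{7}
$$
*with every value in this interval attained.*

*Proof:* Let $r_a$ and $c_b$ be the proposed probabilities of $Y(x_0)=a$ and $Y(x_1)=b$, and put
$$
m_{ab}=\min_z\big[p_z(0,a)+p_z(1,b)\big].
$$
Allowing $z=\tilde z$ in (6) does not change $g$, because each added term is a term of the first minimum plus $p_z(i,j)$. The second minimum then equals $m_{j+}$ if $i=0$, and $m_{+j}$ if $i=1$. Taking complements in the first minimum, as for (3), we see that the bounds given by $g$ are equivalent to
$$
p_z(0,a)\le r_a,\qquad p_z(1,b)\le c_b\qquad\text{for all } a,b,z,\tag{8}
$$
together with (R) and (C).

By Theorem 1, $(r,c)$ is attainable if and only if (8) holds and some table $q$ with $0\le q\le m$ has margins $r$ and $c$. If such a table exists, summing its rows and columns gives (R) and (C). Conversely, suppose that (8), (R) and (C) hold. For every $z$,
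$$
c_b-r_{1-a}=1-c_{1-b}-r_{1-a}\le 1-p_z(1,1-b)-p_z(0,1-a)=p_z(0,a)+p_z(1,b).
$$
Minimizing over $z$ gives (E), and Lemma 2 supplies $q$.

The attainable pairs $(\pi_0,\pi_1)$ therefore form the rectangle
$$
[\,1-g(0,0),\;g(0,1)\,]\times[\,1-g(1,0),\;g(1,1)\,],
$$
and the range of $\pi_1-\pi_0$ on this rectangle is (7). $\square$

This argument replaces the second Fourier–Motzkin elimination in Richardson and Robins (2024). It also shows why variation independence holds: (E) is the only inequality in Lemma 2 that involves both margins, and it already follows from (8). For $K=2$, the bounds (7) are those of Balke and Pearl (1997), and Richardson and Robins attribute variation independence in that case to Dawid (2003).
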